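# STABLE CHARACTERISTICS AND THE ERDMANN CONDITION FOR COMPACT-VALUED LIPSCHITZ DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our subject is the minimization of a locally Lipschitz function of $(x(0),x(1))$ over those solutions of

$$(1.1)\quad \dot x(t)\in E(t,x(t)),\qquad 0\le t\le 1,$$

whose endpoints lie in a given closed set. The sets $E(t,x)$ are compact, not necessarily convex, and Lipschitz in $x$. The Hamiltonian is $H(t,x,p)=\max\{p\cdot v: v\in E(t,x)\}$. When $H$ is smooth, an optimal $x$ and its adjoint arc $p$ solve Hamilton's equations, and every smooth function $G(t,x,p)$ evolves along them according to

$$(1.2)\quad \frac{dG}{dt}=G_t+\{G,H\},\qquad \{G,H\}=G_x\cdot H_p-G_p\cdot H_x .$$

The choice $G=H$ gives the second Erdmann condition. Other choices give Noether's conservation laws and the bracket formula for the derivative of a switching function.

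In general $H$ is not differentiable. For $E$ Lipschitz in $(t,x)$, the main theorem of Clarke [**6**, Theorem 2.1] provides an adjoint arc such that

$$(1.3)\quad (\dot H(t),-\dot p(t),\dot x(t))\in\partial H(t,x(t),p(t))\quad\text{a.e.},$$

where $\partial$ is the generalized gradient and $H(t)=H(t,x(t),p(t))$. Clarke points out that the first component of (1.3) cannot be deduced from the other two. The difficulty is not peculiar to $H$: the inclusion (1.3) does not yield (1.2) for other Lipschitz functions $G$ either.

We shall prove that $p$ can be chosen so that $(x,p)$ has a stronger property, which we call *stability*. Every Hamiltonian $K$ which is $C^1$ in $(x,p)$, and whose values are close enough to those of $H$, has an approximate trajectory uniformly close to $(x,p)$, the error in Hamilton's equations being small in $L^1$. One arc $p$ serves for all $K$. No convexity is required of $K$, and no bound common to all $K$ is placed on the derivatives. It is enough for $E$ to be measurable in $t$, with integrable bounds.

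Stability implies a nonsmooth form of (1.2) for all locally Lipschitz $G$ with $G_p$ continuous. If $E$ is also Lipschitz in $t$, one may add to $G$ a term $\tau(t,x)H$ with $\tau$ locally Lipschitz. Clarke's inclusion (1.3) is the special case in which $G$ is a linear combination of $H$ and the coordinates.

The theorem is proved in § 2, and the bracket formula in § 3. In § 4 we treat boundary points of attainable sets and deduce a bang-bang theorem for Lipschitz vector fields in the plane. In § 5 we show by example that the new condition is strictly stronger than (1.3), and that continuity of $G_p$ cannot be traded for convexity of $G$ in $p$.

The Hamiltonian inclusion has been developed considerably since [**6**]. Clarke [**7**] proves it for nonconvex velocity sets with limiting transversality conditions. Vinter [**21**] shows that it can fail for minimizers which are local only in $W^{1,1}$, and Ioffe [**11**] extends it to certain unbounded inclusions. Palladino and Vinter [**15**] extend the Erdmann condition to convex data of bounded variation in time. There are also two refined adjoint inclusions, in which $N_L$ and $\partial_L$ denote the limiting normal cone and subdifferential:

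$$(1.4)\quad \dot p\in\operatorname{co}\{q:(q,p)\in N_L(\operatorname{graph}E(t,\cdot);(x,\dot x))\},$$

$$(1.5)\quad \dot p\in\operatorname{co}\{q:(-q,\dot x)\in\partial_L H(t,\cdot,\cdot)(x,p)\}.$$

For (1.4) see [**14**], [**10**], [**7**]. For (1.5) see [**13**], [**10**] in the convex case and [**21**], [**11**] otherwise. Our theorem excludes an arc which satisfies (1.3), (1.4) and (1.5) with a common multiplier (§ 5.1). We do not assert that a stable multiplier satisfies (1.4) or (1.5), and we do not consider unbounded sets or closed state constraints.

Smooth approximation as a route to nonsmooth necessary conditions is due to Warga [**22**]. His conclusions involve pointwise sets of limiting derivatives, whereas ours retains the approximating curves. The closest antecedent of stability known to us is Arnaud's result [**2**] that short orbits of a $C^2$ Tonelli Hamiltonian are approximated by orbits of uniformly nearby Tonelli Hamiltonians. Noether's theorem for nonsmooth extremals of smooth problems is treated in [**19**], and set-valued Lie brackets enter the necessary conditions of [**1**] for unbounded controls. The methods we borrow are credited where they are used.

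**2. Stable characteristics in optimal control.**

2.1. *Formulation of the problem.* Let $X\subset\mathbf R^n$ be open, and let $B$ be the closed unit ball. Throughout the paper we assume:

(E₁) $E(t,x)$ is a nonempty compact subset of $\mathbf R^n$ for $(t,x)\in[0,1]\times X$, and $E(\cdot,x)$ is measurable.

(E₂) There are $k\in L^1(0,1)$ and $x^\circ\in X$ such that $E(t,x^\circ)\subset k(t)B$ and
$$E(t,x)\subset E(t,x')+k(t)|x-x'|B\qquad(x,x'\in X).$$

These hypotheses follow from those of [**6**]. By an *arc* we mean an absolutely continuous function on $[0,1]$. A *trajectory* is an arc with values in $X$ satisfying (1.1) a.e. We write $e(x)=(x(0),x(1))$, and use $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1,\|\cdot\|_2$ for the $L^1$ and $L^2$ norms.

Let $C\subset\mathbf R^{2n}$ be closed and $\phi:\mathbf R^{2n}\to\mathbf R$ locally Lipschitz. We minimize $\phi(e(x))$ over the trajectories with $e(x)\in C$. Such a trajectory $\bar x$ is a *local solution* if it is optimal among those with $\|x-\bar x\|<R$, for some $R>0$.

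2.2. *The theorem and its corollaries.* Put $z=(x,p)$ and let $\nabla$ be the gradient in $z$. A *test Hamiltonian* is a function $K:[0,1]\times\mathbf R^{2n}\to\mathbf R$, measurable in $t$ and $C^1$ in $z$, such that on each bounded set of $z$ the quantity $|K|+|\nabla K|$ is majorized by an integrable function of $t$. Its Hamiltonian vector field is $J\nabla K=(K_p,-K_x)$.

*Definition.* An arc $\bar z=(\bar x,p)$ with values in $X\times\mathbf R^n$ is a *stable characteristic* of $H$ if for every sufficiently small $\varepsilon>0$ there is $\delta>0$ with the following property. Whenever a test Hamiltonian $K$ satisfies

$$(2.1)\quad \int_0^1\max_{|z-\bar z(t)|\le\varepsilon}|K(t,z)-H(t,z)|\,dt\le\delta,$$

there is an arc $z$ such that

$$(2.2)\quad \|z-\bar z\|\le\varepsilon,\qquad\int_0^1|\dot z(t)-J\nabla K(t,z(t))|\,dt\le\varepsilon .$$

THEOREM 2.1. *Assume* (E₁), (E₂), *and let $\bar x$ be a local solution. There are an arc $p$ and $\lambda\in\{0,1\}$, with $\lambda+|p(t)|>0$ for all $t$, such that $(\bar x,p)$ is a stable characteristic of $H$ and*

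$$(2.3)\quad (p(0),-p(1))\in\lambda\,\partial_L\phi(e(\bar x))+N_L(C;e(\bar x)).$$

To state the pointwise consequences, call $G=G_0+\tau H$ an *observable* if:

* $G_0(t,x,p)$ is locally Lipschitz, and its gradient in $p$ exists and is jointly continuous;
* $\tau(t,x)$ is locally Lipschitz, and $\tau=0$ unless $E$ is Lipschitz in $(t,x)$.

The function $DG=G_t+\{G,H\}$ is then defined almost everywhere.

COROLLARY 2.1. *If $\bar z$ is a stable characteristic, in particular the one furnished by Theorem* 2.1, *then every observable $G$ satisfies*

$$(2.4)\quad \operatorname*{ess\,liminf}_{z\to\bar z(t)}DG(t,z)\le\frac{d}{dt}G(t,\bar z(t))\le\operatorname*{ess\,limsup}_{z\to\bar z(t)}DG(t,z)\quad a.e.$$

*In particular, $G$ is constant along $\bar z$ if $DG=0$ almost everywhere.*

COROLLARY 2.2. *A stable characteristic $(\bar x,p)$ satisfies*

$$(2.5)\quad (-\dot p,\dot{\bar x})\in\partial H(t,\cdot,\cdot)(\bar x,p),\qquad p\cdot\dot{\bar x}=H(t,\bar x,p)\quad a.e.$$

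*If $E$ is Lipschitz in $(t,x)$, it satisfies* (1.3).

*Remark.* The limiting normal cone and subdifferential are contained in those used in [**6**]. Thus Theorem 2.1 and Corollary 2.2 contain [**6**, Theorem 2.1]. For $G=p\cdot\xi(t,x)+\tau(t,x)H+g(t,x)$, the last assertion of Corollary 2.1 is Noether's theorem for infinitesimal symmetries with merely Lipschitz coefficients. All these conservation laws hold along the same adjoint arc.

2.3. *Two reductions.* Theorem 2.1 and the results of § 4 will follow from one proposition.

PROPOSITION 2.1. *Let $Q\subset\mathbf R^{2n}\times\mathbf R^d$ be closed, and let $\bar x$ be a trajectory with $(e(\bar x),\bar a)\in Q$. Suppose that for some $R>0$ there are points $a$ arbitrarily near $\bar a$ such that*

$$(2.6)\quad (e(x),a)\notin Q\quad\text{for every trajectory }x\text{ with }\|x-\bar x\|<R.$$

*Then there are an arc $p$ and $\nu\in\mathbf R^d$ such that $(\bar x,p)$ is a stable characteristic and $(p(0),-p(1),\nu)$ is a unit vector in $N_L(Q;(e(\bar x),\bar a))$. The arc $p$ vanishes either everywhere or nowhere.*

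To deduce Theorem 2.1, take $Q=\{(b,a):b\in C,\ \phi(b)\le a\}$ and $\bar a=\phi(e(\bar x))$. Every $a<\bar a$ satisfies (2.6). The description of normals to an epigraph and the sum rule [**18**, Chapters 8 and 10] give $\lambda=-\nu\ge0$ and (2.3). If $\lambda=0$, then $p$ vanishes nowhere. If $\lambda>0$, divide $p$ and $\lambda$ by $\lambda$. Multiplication of $p$ by a constant $c>0$ preserves stability, because $H$ is positively homogeneous in $p$ and one may replace $K$ by $K(t,x,cp)/c$.

Next we normalize the data. Decrease $R$ so that $\bar x(t)+RB\subset X$ for all $t$. Composing $E(t,\cdot)$ with the projection onto this ball, we may take $X=\mathbf R^n$ and, after enlarging $k$, assume $E(t,x)\subset k(t)B$. Now introduce the new time
$$s(t)=\frac1L\int_0^t(1+k),\qquad L=\int_0^1(1+k),$$
and divide $E$, $H$ and all test Hamiltonians by $\dot s$. This preserves arcs, trajectories and the integrals in (2.1), (2.2). For the rest of § 2 we may therefore suppose that $E$ is bounded by $L$ and is $L$-Lipschitz in $x$. The same is then true of $F=\operatorname{co}E$.

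We use two standard facts [**20**, Chapter 2]. First, the relation $\dot x-u\in F(t,x)$ a.e. is preserved when $x$ converges uniformly and $u$ converges in $L^1$. In particular, the set $\mathcal S$ of trajectories of $F$ is complete in the supremum norm. Second, by Filippov's theorem, for every arc $x$ and $u\in L^1$ there is an arc $\tilde x$ with $\dot{\tilde x}-u\in F(t,\tilde x)$ a.e. and

$$(2.7)\quad \|\tilde x-x\|\le e^L\int_0^1\operatorname{dist}(\dot x-u,F(t,x))\,dt .$$

In §§ 2.4–2.6 we fix $0<\sigma<\min(R,1)$ and a point $a$ satisfying (2.6) with $|a-\bar a|<\sigma^2$. Put
$$f(x)=\operatorname{dist}((e(x),a),Q).$$
This function is $2$-Lipschitz in the supremum norm, and $f(\bar x)<\sigma^2$.

2.4. *Passage to the relaxed inclusion.* Although $f$ is positive on the trajectories of $E$ near $\bar x$, it may vanish on trajectories of $F$. We deal with this by the Baire category method of Cellina [**4**] and De Blasi and Pianigiani [**8**], using points of continuity as in Kirchheim [**12**]. The additional task here is to preserve the endpoint constraint.

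LEMMA 2.1. *There is $x_*\in\mathcal S$, with $\|x_*-\bar x\|<\sigma$ and $f(x_*)>0$, which minimizes $f+\sigma\|\cdot-x_*\|$ over $\mathcal S$.*

*Proof.* Suppose not, and let $Z=\{x\in\mathcal S:\|x-\bar x\|<\sigma,\ f(x)=0\}$. Ekeland's principle associates with each $x\in\mathcal S$ an $x'\in\mathcal S$ which minimizes $f+\sigma\|\cdot-x'\|$ and satisfies $\sigma\|x'-x\|\le f(x)$. Hence, for $x\in\mathcal S$,

$$(2.8)\quad \|x-\bar x\|+f(x)/\sigma<\sigma\ \Longrightarrow\ \text{some }x'\in Z\text{ has }\|x'-x\|\le f(x)/\sigma .$$

Taking $x=\bar x$ shows that $Z$ is nonempty. It is an open subset of a complete metric space, so the bounded lower semicontinuous function $x\mapsto\|\dot x\|_2$ on $Z$ has a point of continuity $x_0$. If $x_j\to x_0$ uniformly within $Z$, the derivatives converge weakly in $L^2$ and their norms converge. Consequently

$$(2.9)\quad \|\dot x_j-\dot x_0\|_2\to0 .$$

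By (2.6), $x_0$ is not a trajectory of $E$. On a set of positive measure, therefore, $\dot x_0(t)$ is not an extreme point of $F(t,x_0(t))$. By measurable selection there is a function $w$ with
$$\dot x_0(t)\pm w(t)\in F(t,x_0(t)),\qquad |w(t)|\le L,$$
one fixed coordinate of which is at least some $\gamma>0$ on a set $S$ of positive measure. Choose an interval $I$ with $\mu=|I\cap S|>0$, so short that
$$c=(n+1)L^2e^L|I|\quad\text{satisfies}\quad(1+2/\sigma)c\le\gamma/4 .$$
Redefine $w$ to be zero outside $I\cap S$.

For each $j$, cut $I$ into $(n+1)j$ intervals, each meeting $S$ in measure $h=\mu/((n+1)j)$. Group them into $j$ blocks of $n+1$ consecutive intervals. The $n+1$ integrals of $w$ over the intervals of a block are linearly dependent. So there is a function $\theta_j$, constant on each interval, such that $|\theta_j|\le1$, the integral of $\theta_jw$ over each block is zero, and $|\theta_j|=1$ on one distinguished interval of each block.

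Let $y_j(t)=\int_0^t\theta_jw$. This arc vanishes outside the interior of $I$ and satisfies $\|y_j\|\le(n+1)Lh$. Its increment over each distinguished interval has length at least $\gamma h$.

Since $\dot x_0+\dot y_j\in F(t,x_0)$, estimate (2.7) gives $\tilde x_j\in\mathcal S$ with
$$\|\tilde x_j-x_0-y_j\|\le e^LL\|y_j\|_1\le ch .$$
As $e(y_j)=0$, we have $f(\tilde x_j)\le2ch$. For large $j$, (2.8) applies to $\tilde x_j$ and gives $x_j\in Z$ with
$$\|x_j-x_0-y_j\|\le(1+2/\sigma)ch\le\gamma h/4 .$$
Thus $x_j\to x_0$ uniformly. But the increment of $x_j-x_0$ over each of the $j$ distinguished intervals has length at least $\gamma h/2$. Hence
$$\|\dot x_j-\dot x_0\|_1\ge\frac{j\gamma h}2=\frac{\gamma\mu}{2(n+1)},$$
contrary to (2.9). ∎

Let $d_*$ be a point of $Q$ nearest to $(e(x_*),a)$, and define

$$(2.10)\quad \ell(b)=|(b,a)-d_*|,\qquad(\zeta,\nu_*)=\frac{(e(x_*),a)-d_*}{f(x_*)} .$$

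Then $(\zeta,\nu_*)$ is a unit proximal normal to $Q$ at $d_*$. The function $\ell$ is smooth near $e(x_*)$ and has gradient $\zeta=(\zeta_0,\zeta_1)$ there. Since $\ell(e(x))\ge f(x)$ with equality at $x_*$, the arc $x_*$ is the unique minimizer over $\mathcal S$ of the $4$-Lipschitz functional
$$\Phi(x)=\ell(e(x))+2\sigma\|x-x_*\| .$$

2.5. *A multiplier inequality.* A quadratic penalty now produces a multiplier. What matters below is that, once the multiplier term is present, violations of the dynamics need only be penalized with the small coefficient
$$r=(10+16Le^L)\sigma .$$

LEMMA 2.2. *There are an arc $y$, step functions $u,p_*$ on a uniform partition of $[0,1]$, and $\rho\in(0,\sigma]$ with the following properties. We have*
$$\|y-x_*\|\le\sigma,\qquad\|u\|_1\le\sigma,\qquad v_0:=\dot y-u\in F(t,y)\ \ a.e.$$
*If $x$ is an arc with $\|x-y\|\le\rho$, if $v$ is a measurable selection of $F(t,x(t))$, and if $w=\dot x-u-v$, then*

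$$(2.11)\quad \zeta\cdot e(x-y)+4\sigma\|x-y\|+\int_0^1p_*\cdot w\,dt+r\|w\|_1\ge0 .$$

*Proof.* Take an integer $N\ge1/\sigma$, and let $U$ be the space of $\mathbf R^n$-valued step functions on the partition into $N$ equal cells. For $M>0$, minimize
$$\Phi(x)+\tfrac M2\|u\|_2^2\quad\text{subject to}\quad u\in U,\quad\dot x-u\in F(t,x).$$
A minimizing pair $(y,u)$ exists by the Arzelà–Ascoli theorem and the closure property in § 2.3. The minimum is at most $\Phi(x_*)$. As $M\to\infty$ we get $u\to0$, and every uniform cluster point of the arcs $y$ minimizes $\Phi$ over $\mathcal S$. Thus $y\to x_*$. Fix $M$ so large that $\|y-x_*\|\le\sigma$, $\|u\|_1\le\sigma$, and $|\nabla\ell-\zeta|<\sigma$ near $e(y)$. Set
$$p_*=Mu,\qquad\eta=\frac{2\sigma}{MN},\qquad\Lambda(w)=\int_0^1p_*\cdot w\,dt+\frac r2\|w\|_1 .$$
We call $w=\dot x-u-v$ the *defect* of $(x,v)$.

We first show that

$$(2.12)\quad \Phi(x)-\Phi(y)+\Lambda(w)\ge0\quad\text{if }\|w\|_1\le\eta .$$

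Let $\bar w\in U$ consist of the cell averages of $w$, and let $\omega(t)=\int_0^t(w-\bar w)$. Then
$$e(\omega)=0,\qquad\|\omega\|\le2\|w\|_1,\qquad\|\omega\|_1\le2\sigma\|w\|_1 .$$
The derivative of $x-\omega$, minus $u+\bar w$, equals $v$, which is within $L|\omega|$ of $F(t,x-\omega)$. By (2.7) there is an admissible pair $(\tilde x,u+\bar w)$ with $\|\tilde x-x+\omega\|\le2Le^L\sigma\|w\|_1$. Since $e(\omega)=0$, we have $\Phi(x-\omega)\le\Phi(x)+2\sigma\|\omega\|$, and so
$$\Phi(\tilde x)\le\Phi(x)+(4+8Le^L)\sigma\|w\|_1 .$$
The minimality of $(y,u)$ gives
$$\Phi(y)\le\Phi(\tilde x)+\int_0^1p_*\cdot w\,dt+\tfrac M2\|\bar w\|_2^2 .$$
The last term is at most $MN\|w\|_1^2/2\le\sigma\|w\|_1$. This proves (2.12).

Suppose next that $\|w\|_1>\eta$ and $\|x-y\|\le\rho$, where $2L\rho\le\eta$. Put $\theta=\eta/(2\|w\|_1)<1/2$ and $x_\theta=y+\theta(x-y)$. Because $F$ has convex values, $v_0+\theta(v-v_0)$ is within $2L\theta\rho$ of $F(t,x_\theta)$. Let $v_\theta$ be its projection onto that set. The defect $w_\theta$ of $(x_\theta,v_\theta)$ satisfies
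$$\|w_\theta-\theta w\|_1\le2L\theta\rho,\qquad\|w_\theta\|_1\le\eta .$$
The functional $\Lambda$ is positively homogeneous, and Lipschitz with constant $b=\|p_*\|+r$. Applying (2.12) to $(x_\theta,v_\theta)$ and dividing by $\theta$, we obtain $\Lambda(w)\ge-(4+2Lb)\rho$. Therefore

$$(2.13)\quad \Phi(x)-\Phi(y)+\Lambda(w)+\frac r2\|w\|_1\ge0$$

as soon as $(8+2Lb)\rho\le r\eta/2$. In view of (2.12), this inequality holds for all defects when $\|x-y\|\le\rho$.

Finally, for small $\rho$ we have $\Phi(x)-\Phi(y)\le\zeta\cdot e(x-y)+4\sigma\|x-y\|$. Substitution in (2.13) gives (2.11). ∎

2.6. *Perturbation of the Hamiltonian.* Inequality (2.11) gives the Hamiltonian action a saddle structure, and such a structure survives a uniformly small perturbation. We use a finite-dimensional action, in the spirit of Chaperon [**5**], and the deformation argument of the saddle point theorem [**16**]. Put $r'=r+20\sigma$ and $z_*=(x_*,p_*)$.

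LEMMA 2.3. *Suppose that a test Hamiltonian $K$ satisfies*

$$(2.14)\quad \int_0^1\max_{|z-z_*(t)|\le r'}|K(t,z)-H(t,z)|\,dt\le\sigma\rho .$$

*Then there is an arc $\hat z=(\hat x,\hat q)$ such that*
$$\|\hat z-z_*\|\le r',\qquad\|\dot{\hat z}-J\nabla K(\cdot,\hat z)\|_1\le r',\qquad|(\hat q(0),-\hat q(1))-\zeta|\le r' .$$

*Proof.* Refine the partition of Lemma 2.2 into $m$ equal cells, where $m$ will be large depending on $K$. A bar now denotes averaging over these cells. Let $\Xi$ be the space of continuous functions affine on each cell, and $\Pi$ the space of functions constant on each cell, both with values in $\mathbf R^n$. Give $\Xi\times\Pi$ the norm $\max(\|\xi\|,\|\pi\|)$, and define the $C^1$ function
$$A_K(\xi,\pi)=\zeta\cdot e(\xi)+\int_0^1\big[(p_*+\pi)\cdot(v_0+\dot\xi)-K(t,y+\xi,p_*+\pi)\big]dt .$$
Define $A_H$ in the same way. It is continuous, and concave in $\pi$. By (2.14), $|A_K-A_H|\le\sigma\rho$ on the compact set
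$$\mathcal B=\{(\xi,\pi):\|\xi\|\le\rho,\ \|\pi\|\le r+\rho\}.$$

*Step* 1: *the saddle structure.* Since $v_0\in F(t,y)$,

$$(2.15)\quad A_H(0,\pi)\le0\quad\text{for all }\pi .$$

Let $\|\xi\|\le\rho/2$. The measurable selections $v$ of $F(t,y+\xi)$ form a weakly compact convex set in $L^2$. Writing $w=v_0+\dot\xi-v$, we have
$$A_H(\xi,\pi)=\min_v\Big[\zeta\cdot e(\xi)+\int_0^1(p_*+\pi)\cdot\bar w\,dt\Big].$$
The minimax theorem gives

$$(2.16)\quad \max_{\|\pi\|\le r}A_H(\xi,\pi)=\min_v\Big[\zeta\cdot e(\xi)+\int_0^1p_*\cdot\bar w\,dt+r\|\bar w\|_1\Big].$$

For a given $v$, let $\omega(t)=\int_0^t(w-\bar w)$ and $x=y+\xi-\omega$. As $\dot\xi$ is constant on cells, $\|\omega\|\le4L/m$. Thus $\|x-y\|\le\rho$ for large $m$, and $e(x-y)=e(\xi)$. Let $v'$ be the projection of $v$ onto $F(t,x)$. The defect of $(x,v')$ is $\bar w+v-v'$, and $|v-v'|\le4L^2/m$. By (2.11), the bracket in (2.16) is at least
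$$-4\sigma\rho-4L^2(\|p_*\|+r)/m .$$
For large $m$ this exceeds $-5\sigma\rho$. A partition of unity and concavity in $\pi$ now give a continuous map $P$ on $\{\|\xi\|\le\rho/2\}$ with

$$(2.17)\quad \|P(\xi)\|\le r,\qquad A_H(\xi,P(\xi))>-5\sigma\rho .$$

*Step* 2: *an almost critical point.* We claim that the differential $dA_K$ has dual norm at most $14\sigma$ somewhere in $\mathcal B$. Otherwise a partition of unity gives a Lipschitz vector field $Y$, of norm at most $1$, with $dA_K(Y)>14\sigma$ on $\mathcal B$. For $\|\xi\|\le\rho/2$, follow its flow from $(\xi,P(\xi))$ for time $\rho/2$. The path stays in $\mathcal B$, and by (2.17) its final point satisfies
$$A_K>-6\sigma\rho+7\sigma\rho=\sigma\rho .$$
Let $\Psi(\xi)$ be the first component of the final point. The map $\xi\mapsto\xi-\Psi(\xi)$ sends the ball $\|\xi\|\le\rho/2$ continuously into itself. By Brouwer's theorem, $\Psi(\xi)=0$ for some $\xi$. At the corresponding final point (2.15) gives $A_K\le\sigma\rho$, a contradiction.

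*Step* 3: *construction of the arc.* Fix a point $(\xi,\pi)$ given by Step 2, and put $x=y+\xi$, $q=p_*+\pi$. Below, $K_x$ and $K_p$ are evaluated at $(t,x(t),q(t))$. Let $q_0,\dots,q_{m-1}$ be the successive values of $q$, and set $q_{-1}=\zeta_0$, $q_m=-\zeta_1$. Let $\varphi_j$ be the continuous function, affine on cells, which equals $1$ at $j/m$ and $0$ at the other nodes. Define
$$\alpha=v_0+\dot\xi-K_p,\qquad b_j=q_{j-1}-q_j-\int_0^1\varphi_jK_x\,dt\quad(0\le j\le m).$$
The derivative of $A_K$ in the direction $(\sum c_j\varphi_j,\pi')$ is $\sum c_j\cdot b_j+\int\pi'\cdot\bar\alpha$. Step 2 therefore says that

$$(2.18)\quad \|\bar\alpha\|_1+\sum_{j=0}^m|b_j|\le14\sigma .$$

Let $\beta\in\Xi$ have the values $\beta(j/m)=b_0+\dots+b_j$, and set
$$\hat x(t)=x(0)+\int_0^t(K_p+u+\bar\alpha),\qquad\hat q(t)=\zeta_0-\int_0^tK_x-\beta(t).$$
Then $\hat q(0)=\zeta_0-b_0$ and $\hat q(1)=-\zeta_1$, which gives the endpoint estimate. Moreover, by (2.18),

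$$(2.19)\quad \|\dot{\hat z}-J\nabla K(\cdot,x,q)\|_1\le15\sigma .$$

Let $\kappa(t)$ be an integrable majorant of $|\nabla K|$ on the ball $|z|\le\|z_*\|+r'$. On the cell $\Delta_j=[j/m,(j+1)/m)$ we have
$$|\hat x-x|\le2\int_{\Delta_j}(L+\kappa),\qquad|\hat q-q|\le\int_{\Delta_j}\kappa+|b_{j+1}| .$$
The first inequality follows from $\hat x-x=\int_0^t(\bar\alpha-\alpha)$, in which $\dot\xi$ cancels. The second follows from
$$q_j=\zeta_0-\beta(j/m)-\int_0^1(\varphi_0+\dots+\varphi_j)K_x\,dt .$$
For large $m$ we conclude that $\|\hat x-x_*\|\le3\sigma$ and $\|\hat q-p_*\|\le r+16\sigma$, so that $\|\hat z-z_*\|\le r'$.

The same inequalities and (2.18) show that $\|\hat z-(x,q)\|_1\to0$ as $m\to\infty$. For each $t$, the map $\nabla K(t,\cdot)$ is uniformly continuous on the ball above, with modulus bounded by $2\kappa(t)$. Dominated convergence gives
$$\|\nabla K(\cdot,\hat z)-\nabla K(\cdot,x,q)\|_1\to0 .$$
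Together with (2.19), this proves the remaining estimate for large $m$. ∎

2.7. *Proof of Proposition* 2.1. Carry out the construction for a sequence $\sigma_i\downarrow0$. Denote the resulting objects $x_*,p_*,\zeta,\nu_*,d_*,\rho,r'$ by $x_i,p_i,\zeta^i,\nu_i,d_i,\rho_i,r_i'$. Then $r_i'\to0$, $x_i\to\bar x$ uniformly, and $d_i\to(e(\bar x),\bar a)$. Along a subsequence, $(\zeta^i,\nu_i)$ converges to a unit vector $(\zeta,\nu)$ in $N_L(Q;(e(\bar x),\bar a))$.

To obtain convergence of the $p_i$, apply Lemma 2.3 to a mollification $K$ of $H$ in $z$, of radius at most $\sigma_i$ and small enough for (2.14). This function satisfies $|K_x(t,x,q)|\le L(|q|+\sigma_i)$. We get arcs $\hat q_i$ with
$$\|\hat q_i-p_i\|\le r_i',\qquad(\hat q_i(0),-\hat q_i(1))\to\zeta,$$
$$|\hat q_i(t)-\hat q_i(s)|\le L\int_s^t(|\hat q_i|+\sigma_i)+r_i'\qquad(s\le t).$$
By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence converges uniformly to an arc $p$ with $|\dot p|\le L|p|$ and $(p(0),-p(1))=\zeta$. In particular, $p$ vanishes everywhere or nowhere. Along this subsequence $p_i\to p$ uniformly.

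Given a small $\varepsilon>0$, choose $i$ such that
$$\|(x_i,p_i)-(\bar x,p)\|+r_i'\le\varepsilon,$$
and put $\delta=\sigma_i\rho_i$. Then (2.1) implies (2.14), and the arc of Lemma 2.3 satisfies (2.2). This completes the proof of the proposition, and of Theorem 2.1. ∎

**3. Poisson brackets and conservation laws.** We return to the original time variable. Stability leaves us free to choose how $H$ is smoothed. We shall smooth it on a much finer scale in $x$ than in $p$.

3.1. *A commutator estimate.* Let $\chi$ be a smooth probability density supported in $B$, and put $\chi_\alpha=\alpha^{-n}\chi(\cdot/\alpha)$. For $0<\alpha\le\beta$, let $\langle\cdot\rangle$ denote convolution in $z$ with $\Theta(x,p)=\chi_\alpha(x)\chi_\beta(p)$.

We work in a fixed compact neighbourhood of the graph of $\bar z$, where $|\nabla H|$ is at most a constant times $1+k(t)$. Let $G_0$ be locally Lipschitz with continuous gradient in $p$. Choose $\mu(\beta)>0$, tending to $0$ with $\beta$, which bounds the oscillation of that gradient on all sets $\{|x-x_0|\le\beta,\ |p-p_0|\le\beta\}$ under consideration, uniformly in $t$. The following lemma is analogous to the commutator lemma of DiPerna and Lions [**9**], but its estimate is uniform in $z$.

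LEMMA 3.1. *There is a constant $c$ such that, near the graph of $\bar z$ and for small $\beta$,*

$$(3.1)\quad \big|\{\langle G_0\rangle,\langle H\rangle\}-\langle\{G_0,H\}\rangle\big|\le c\,(1+k(t))\Big(\frac\alpha\beta+\frac{\beta\mu(\beta)}\alpha\Big).$$

*Proof.* Fix $t$ and the point $z_0=(x_0,p_0)$ of evaluation. The expression to be estimated is linear in $G_0$. Write
$$G_0(t,x,p)=\eta\cdot(p-p_0)+g(x)+T(x,p),$$
where $g(x)=G_0(t,x,p_0)$ and $\eta=(G_0)_p(t,z_0)$. On the support of $\Theta(z_0-\cdot)$ we have $|T|\le\beta\mu(\beta)$.

The first term contributes nothing, since its bracket with $H$ is $-\eta\cdot H_x$.

For the second term put
$$h(x)=\int H_p(t,x,p)\chi_\beta(p_0-p)\,dp=\int H(t,x,p)\nabla\chi_\beta(p_0-p)\,dp .$$
The last expression shows that $h$ is Lipschitz with constant $O((1+k(t))/\beta)$. The contribution of $g$ is $\langle\nabla g\rangle\cdot\langle h\rangle-\langle\nabla g\cdot h\rangle$. Since $\nabla g$ is bounded, this is $O((1+k(t))\alpha/\beta)$.

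For the third term, note that $J\nabla H$ has zero distributional divergence. Integration by parts gives
$$\langle\{T,H\}\rangle(z_0)=\int T(z)\,\nabla\Theta(z_0-z)\cdot J\nabla H(t,z)\,dz .$$
Also $\nabla\langle T\rangle=T*\nabla\Theta$, and $\int|\nabla\Theta|=O(1/\alpha)$. Hence $\langle\{T,H\}\rangle$ and $\{\langle T\rangle,\langle H\rangle\}$ are both $O((1+k(t))\beta\mu(\beta)/\alpha)$. ∎

3.2. *Proof of Corollary* 2.1. Let $G=G_0+\tau H$. Take $\alpha=\beta\sqrt{\mu(\beta)}$ and let $\beta\to0$ along a sequence. The right side of (3.1) is then $o(1)(1+k(t))$. The lemma also applies to $\tau$ in place of $G_0$. Set
$$K=\langle H\rangle,\qquad\tilde G=\langle G_0\rangle+\langle\tau\rangle K .$$
With $E$ extended by projection as in § 2.3, $K$ is a test Hamiltonian, and the integral in (2.1) tends to zero. Stability provides arcs $z_\beta\to\bar z$ uniformly such that the errors $\epsilon_\beta=\dot z_\beta-J\nabla K(t,z_\beta)$ tend to zero in $L^1$.

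For a locally Lipschitz function $U$, Fubini's theorem shows that $\langle U\rangle(t,z_\beta(t))$ has derivative $\langle U_t\rangle+\nabla\langle U\rangle\cdot\dot z_\beta$ a.e. Consequently

$$(3.2)\quad \frac d{dt}\tilde G(t,z_\beta(t))=\tilde G_t+\{\tilde G,K\}+\nabla\tilde G\cdot\epsilon_\beta,$$

and $\nabla\tilde G$ is bounded independently of $\beta$. Using $\{K,K\}=0$ and Lemma 3.1, we find
$$\tilde G_t+\{\tilde G,K\}=\langle DG_0\rangle+\langle H\rangle\langle D\tau\rangle+\langle\tau\rangle\langle H_t\rangle+o(1)(1+k(t)).$$
The terms containing $\tau$ are absent unless $H$ is locally Lipschitz in all its variables. Since $DG=DG_0+H\,D\tau+\tau H_t$ a.e., the uniform continuity of $H$ and $\tau$ in that case shows that the right side equals $\langle DG\rangle+o(1)(1+k(t))$.

For small $\eta>0$, let $m_\eta(t)$ be the essential supremum of $DG(t,\cdot)$ on the ball of radius $\eta$ about $\bar z(t)$. This function is integrable. For small $\beta$ we have $\langle DG\rangle(t,z_\beta(t))\le m_\eta(t)$ a.e. Integrating (3.2) and passing to the limit gives
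$$G(t,\bar z(t))-G(s,\bar z(s))\le\int_s^tm_\eta\qquad(s\le t).$$
Differentiate, and let $\eta$ decrease to $0$ along a sequence. This is the upper bound in (2.4). The lower bound is the upper bound for $-G$. ∎

*Remark.* Identity (3.2) also applies to some functions which are not observables. Suppose that near the graph of $\bar z$ there are test Hamiltonians $K_j\to H$ and $C^1$ functions $G_j\to G$ with $(G_j)_t+\{G_j,K_j\}\to0$, all three limits being uniform, and that the $\nabla G_j$ are uniformly bounded. The same passage to the limit shows that $G$ is constant along $\bar z$. In the autonomous case this hypothesis is the $C^0$-commutation of Cardin and Viterbo [**3**], with a bound on $\nabla G_j$ added. Here it matters that the $K_j$ need not be convex in $p$.

3.3. *Proof of Corollary* 2.2. Suppose that $E$ is Lipschitz in $(t,x)$. For constants $\tau\in\mathbf R$ and $b,c\in\mathbf R^n$, take $G=\tau H-b\cdot p+c\cdot x$. Then
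$$DG=(\tau,b,c)\cdot(H_t,H_x,H_p).$$
For almost every $t$, the function $H$ is differentiable at $(t,z)$ for almost every $z$. Every limit of these gradients as $z\to\bar z(t)$ belongs to $\partial H(t,\bar z(t))$. Thus (2.4) gives
$$(\tau,b,c)\cdot(\dot H,-\dot p,\dot{\bar x})\le\max\{(\tau,b,c)\cdot\gamma:\gamma\in\partial H(t,\bar z(t))\}$$
for all rational $(\tau,b,c)$, outside a single null set. As $\partial H$ is compact and convex, (1.3) follows.

Under (E₁), (E₂) alone, the same argument with $\tau=0$ gives the inclusion in (2.5). The equality in (2.5) follows by taking limits and convex combinations in Euler's identity $p\cdot H_p=H$. ∎

**4. Controllability.** Let $C_0\subset\mathbf R^n$ be closed. Denote by $A$ the set of points $x(1)$ reached by trajectories with $x(0)\in C_0$, and let $g:\mathbf R^n\to\mathbf R^d$ be locally Lipschitz. The next result strengthens [**6**, Theorem 4.1].

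THEOREM 4.1. *Assume* (E₁), (E₂). *Let $\bar x$ be a trajectory with $\bar x(0)\in C_0$ such that $g(\bar x(1))$ is a boundary point of $g(A)$. There are a unit vector $\nu$ and an arc $p$, vanishing everywhere or nowhere, such that $(\bar x,p)$ is a stable characteristic and*

$$(4.1)\quad p(0)\in N_L(C_0;\bar x(0)),\qquad-p(1)\in\partial_L(\nu\cdot g)(\bar x(1)).$$

*Proof.* Apply Proposition 2.1 to $Q=C_0\times\operatorname{graph}g$ and $\bar a=g(\bar x(1))$, using points $a\notin g(A)$. Write the resulting unit normal as $(p(0),-p(1),-\nu)$. The formula for normals to the graph of a Lipschitz map [**18**, Chapter 9] gives (4.1). If $\nu=0$, then $p(1)=0$, so $p\equiv0$ and the normal is zero, which is impossible. We may therefore divide by $|\nu|$. ∎

As an application, let $f_0,f_1$ be Lipschitz vector fields on $X$, and let

$$(4.2)\quad E(x)=\{f_0(x)+uf_1(x):u\in U\},\qquad\{-1,1\}\subset U\subset[-1,1],$$

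with $U$ compact. The set-valued bracket $[f_0,f_1]_{\rm set}(x)$ of Rampazzo and Sussmann [**17**] is the convex hull of the limits of $(f_1'f_0-f_0'f_1)(x_j)$, as $x_j\to x$ through common points of differentiability. It is compact and upper semicontinuous in $x$.

COROLLARY 4.1. *For the system* (4.2), *every stable characteristic satisfies*

$$(4.3)\quad \frac d{dt}\big(p\cdot f_1(\bar x)\big)\in p\cdot[f_0,f_1]_{\rm set}(\bar x)\quad a.e.$$

*Suppose in addition that $n=2$, and that for every $x$ the vector $f_1(x)$ is linearly independent of each element of $[f_0,f_1]_{\rm set}(x)$. Then the control of any trajectory from $C_0$ to the boundary of $A$ equals $\pm1$ a.e. and has finitely many switchings.*

*Proof.* With $G=p\cdot f_1$ we have $H=p\cdot f_0+|G|$ and $\{G,|G|\}=0$ a.e. Hence $DG=p\cdot(f_1'f_0-f_0'f_1)$ a.e., and (2.4) gives (4.3).

For the second assertion, Theorem 4.1 with $g$ the identity gives a nonvanishing $p$. At a zero of $p\cdot f_1(\bar x)$, the compact interval on the right of (4.3) omits $0$, by linear independence. By upper semicontinuity, $p\cdot f_1(\bar x)$ is strictly monotone nearby. Its zeros are thus finite in number. Elsewhere, (2.5) shows that the control equals its sign a.e. ∎

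**5. Examples.**

5.1. *An arc excluded by stability but not by* (1.3)–(1.5). Choose a smooth function $\psi$, compactly supported in $(1,2)$, which has zeros $\theta_\pm$ with $\psi'(\theta_\pm)=\pm1$. Define
$$V(t,s)=\sum_{j\ge0}2^{-j}\psi(2^js)\cos(2^jt),\qquad W(t,s)=\sum_{j\ge0}2^{-j}\psi'(2^js)\sin(2^jt).$$
The terms of each series have disjoint supports. Both functions are Lipschitz and vanish for $s\le0$. Almost everywhere,
$$W_t=V_s,\qquad|W_s|\le\|\psi''\| .$$
Put $c=1/(8\|\psi''\|)$. We minimize $x_2(1)$ subject to $x(0)=0$, $x_1(1)=0$ and
$$\dot x\in E(t,x)=\{(u,\,V(t,x_1)+x_1/4):u\in\{-c,0,c\}\}.$$
The hypotheses of [**6**] hold, and $H=c|p_1|+p_2(V(t,x_1)+x_1/4)$.

The arc $\bar x=0$, with $\lambda=1$ and $p\equiv(0,-1)$, satisfies (2.3) and the maximum condition. To check (1.3)–(1.5), consider the points $x=(s,0)$ with $s=2^{-j}\theta_\pm$. Near them $V$ is smooth, and at them $V=V_t=0$ and $V_s=\pm\cos(2^jt)$. Put
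$$v=(0,s/4),\qquad q=\big(\tfrac14\pm\cos(2^jt),\,0\big).$$
Then $(q,p)$ is a proximal normal to the graph of $E(t,\cdot)$ at $(x,v)$, and $(0,-q,v)$ is a proximal subgradient of $H$ at $(t,x,p)$.

For each $t$ we have $|\cos(2^jt)|\ge1/2$ for infinitely many $j$, because $|\cos\theta|<1/2$ implies $|\cos2\theta|>1/2$. The limits of the vectors $q$ therefore contain $0$ in their convex hull. So (1.3), (1.4) and (1.5) all hold, with $\dot p=0$ and $\dot H=0$.

Nevertheless, no multipliers for $\bar x$ satisfy Theorem 2.1. Indeed, (2.3) and (2.5) force $p_2\equiv-\lambda$ and $p_1\equiv0$, whence $\lambda=1$. The observable $G=p_1+p_2W(t,x_1)$ then vanishes along $(\bar x,p)$. But for $p_2<0$,
$$DG=|p_2|\big(\tfrac14-cW_s\operatorname{sgn}p_1\big)\ge|p_2|/8\quad\text{a.e.}$$
Thus (2.4) would give $0\ge1/8$. Theorem 2.1 shows that $\bar x$ is not a local solution.

5.2. *Convexity in $p$ does not suffice in* (2.4). Minimize $x_2(1)$ subject to $x(0)=0$ and
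$$\dot x\in\{(u,|x_1|):|u|\le1\}.$$
The arc $\bar x=0$ is optimal, and $H=|p_1|+p_2|x_1|$. Conditions (2.3), (2.5) and nontriviality force $\lambda=1$ and $p\equiv(0,-1)$. The function
$$G=|p_1-p_2x_1|+p_2|x_1|$$
is locally Lipschitz, and convex and positively homogeneous in $p$. For $p_2<0$, put $s=\operatorname{sgn}(p_1-p_2x_1)$. Almost everywhere,
$$\{G,H\}=|p_2|\big[(s-\operatorname{sgn}x_1)\operatorname{sgn}p_1+s\operatorname{sgn}x_1\big]=|p_2|,$$
as one sees by separating the cases in which $p_1$ and $x_1$ have equal or opposite signs. Both essential limits in (2.4) are therefore $1$, while $G$ vanishes along $(\bar x,p)$. The continuity of the gradient in $p$ required of $G_0$ can thus be neither omitted nor replaced by convexity.
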